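# Tight Regret Bounds for Active Cache Synchronization under Noise and Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronization bandits, every arm accrues a staleness cost continually, but a play reveals that cost at one instant only. The known regret guarantee is $O(T^{2/3})$, however accurate the observations are and however slowly the costs change. This paper determines how far it can be improved. If observations are accurate to within $\sigma$ and the cost curves move a total $L^1$ distance $V$, the minimax regret is

$$(\sigma T)^{2/3}+\sqrt T\,\min\{V^{1/4},V^{1/6}\}+T^{2/5}$$

up to logarithmic factors, independently of the number of arms. Attaining it requires a new probing rule: agents that probe at uniformly random ages suffer $\Omega(\sqrt T+V^{1/9}T^{5/9})$ even without noise. For $V\ge1$, we also show that the minimax dynamic regret is $\tilde\Theta(V^{2/5}T^{3/5}+\sigma^{1/2}V^{1/4}T^{3/4})$.

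## 1. Introduction

Synchronization bandits (Kolobov, Bubeck and Zimmert, 2020) model a cache that keeps $K$ files fresh under a bandwidth limit. A file's cost per unit time is an unknown non-decreasing function of its *age*, the time since its last refresh. The agent pays the integral of this function but sees only its values at download times. To learn the integral, it spends bandwidth on *probes*, which are downloads that do not refresh the file. Kolobov et al.'s algorithm, MirrorSync, probes at uniformly random ages and has regret $O(T^{2/3})$ over $T$ rounds.

This guarantee merges three difficulties. Observations may be noisy, the cost curves may drift between rounds, and even a fixed noiseless curve must be integrated from finitely many values. We find the price of each by proving lower bounds and giving algorithms that match them. Without noise, the results are as follows, with logarithms omitted.

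| Total drift | Minimax regret | Lower bound for uniform probes |
|---|---|---|
| $V\le T^{-2/5}$ | $T^{2/5}$ | $T^{1/2}$ |
| $T^{-2/5}\le V\le 1$ | $V^{1/4}T^{1/2}$ | $V^{1/9}T^{5/9}$ |
| $1\le V\le T$ | $V^{1/6}T^{1/2}$ | $V^{1/9}T^{5/9}$ |

**High-level analysis idea and paper outline.** Sections 2 and 3 set up the model. Section 4 constructs hard instances that hide short bursts of change in both time and age. The bursts must be short because an agent that finds a long one can exploit it and beat every fixed schedule.

Section 5 presents two algorithms. RepairSync maintains a monotone model of each curve and samples probe ages according to the square root of the model's maximal function. This lets us charge all estimation variance beyond the noise to repairs of the model. LadderSync measures the curves at several accuracies and briefly acts on significant findings, so that the resulting gains cancel its variance. Section 6 combines the bounds. Proofs are in the Appendix.

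**The contributions** are:

**(1)** Matching upper and lower regret bounds for all noise levels and drift budgets. The exponent $2/3$ can be lowered exactly when both $\sigma$ and $V/T$ are polynomially small.

**(2)** A polynomial separation between optimal probing and MirrorSync's probing rule, whichever optimizer accompanies that rule.

**(3)** Matching bounds on dynamic regret for $V\ge1$.

## 2. Model formalization

We use the round-based model in which Kolobov et al. analyze MirrorSync. We choose units so that costs are at most $1$ and $r_{min}=1$. A round then lasts one time unit. Write $\rho=r_{max}$ and assume that the bandwidth satisfies $3K\le B<\rho K$. Throughout, $\Lambda=\log(T+1)$, and $\lesssim$ hides constants that depend only on $\rho$.

**Assumption 1** (Cost generation). *For each round $t$ and arm $k$, an oblivious adversary fixes a distribution over non-decreasing paths $[0,1]\to[0,1]$ that vanish at $0$. Its mean $c_{t,k}$ is the cost curve. All ages are reset to $0$ when a round starts. After each reset or sync, the arm draws an independent path. A play at age $\tau$ reveals the path's value at $\tau$. A sync play then resets the age, and a probe does not.*

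**Assumption 2** (Bandwidth). *At the start of round $t$, the agent picks rates $\mathbf r^t\in[1,\rho]^K$, and it syncs arm $k$ with period $1/r^t_k$. It also makes $N_t$ probes, which it may choose adaptively. In every environment, $\mathbb E\sum_t(\|\mathbf r^t\|_1+N_t)\le BT$.*

MirrorSync satisfies Assumption 2. Our algorithms satisfy the stronger constraint $\|\mathbf r^t\|_1+N_t\le B$ surely in every round.

**Assumption 3** (Noise and drift). *For known $\sigma\in[0,1]$ and $V\in[0,T]$, every path is within $\sigma$ of its mean at all ages, and*

$$\frac1K\sum_{k=1}^K\sum_{t<T}\|c_{t+1,k}-c_{t,k}\|_{L^1[0,1]}\le V.$$

The choice $\sigma=1$, $V=T$ imposes no restriction. Curves that each change at most $V$ times, in arbitrary ways, satisfy the drift condition.

**Uniform probes.** An agent has *uniform probes* if it decides how many probes a complete sync interval receives before that interval starts, draws their ages independently and uniformly from $[0,1/r^t_k]$, and makes no other probes. Its decisions are otherwise unrestricted. MirrorSync is such an agent.

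## 3. Policies and their cost functions

**Policy costs.** As in Kolobov et al., the cost of a rate vector in round $t$ is

$$J_t(\mathbf r)=\frac1K\sum_kJ[c_{t,k}](r_k),\qquad J[c](r)=r\int_0^{1/r}c(\tau)\,d\tau\in[0,1].$$

For $r\ne x$, a direct calculation gives the secant slope

$$\frac{J[c](r)-J[c](x)}{r-x}=\int_0^{1/x}c\;-\;\frac1x\Big(\text{average of $c$ between $\tfrac1r$ and $\tfrac1x$}\Big).\tag{1}$$

It lies in $[-1,1]$ and is non-decreasing in $r$, so $J[c]$ is convex and $1$-Lipschitz. Also,

$$|J[c](r)-J[c'](r)|\le\rho\|c-c'\|_1.\tag{2}$$

**Regret.** Let $\mathcal K=\{\mathbf r\in[1,\rho]^K:\|\mathbf r\|_1=B\}$, and define

$$\mathrm{Reg}=\mathbb E\sum_tJ_t(\mathbf r^t)-\min_{\mathbf r\in\mathcal K}\sum_tJ_t(\mathbf r),\qquad \mathrm{DReg}=\mathbb E\sum_tJ_t(\mathbf r^t)-\sum_t\min_{\mathbf r\in\mathcal K}J_t(\mathbf r).$$

The first is the regret studied by Kolobov et al. We write $\mathrm{Reg}^*$ and $\mathrm{DReg}^*$ for the minimax values under Assumptions 1–3.

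**Distributions over rates.** Let $\mathcal G$ be the uniform grid of $T+1$ points on $[1,\rho]$. Let $\mathcal N$ consist of the tuples $\nu=(\nu_k)$ of distributions on $\mathcal G$ whose vector of means $\mathbf x(\nu)$ lies in $\mathcal K$. Put

$$\langle\nu,f\rangle=\frac1K\sum_{k,r}\nu_k(r)f_k(r),\qquad \ell_t=(J[c_{t,k}])_k.$$

By convexity, $J_t(\mathbf x(\nu))\le\langle\nu,\ell_t\rangle$. Unbiased rounding turns any $\mathbf r\in\mathcal K$ into a $\nu^*\in\mathcal N$ with $\langle\nu^*,\ell_t\rangle\le J_t(\mathbf r)+\rho/T$ for all $t$. It therefore suffices to compete with $\mathcal N$.

For a learning rate $\eta>0$, define

$$D(\nu,z)=\frac1K\sum_k\mathrm{KL}(\nu_k\|z_k),\qquad \mathrm{Prox}(z,f)=\arg\min_{\nu\in\mathcal N}\{\eta\langle\nu,f\rangle+D(\nu,z)\}.$$

We use the standard bounds for mirror descent and its optimistic version (Rakhlin and Sridharan, 2013).

**Lemma 1.** *Let $z_1$ have maximum entropy in $\mathcal N$, let $z_{i+1}=\mathrm{Prox}(z_i,f_i)$, and let $\nu^*\in\mathcal N$.*

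*(a) If $\eta f_i\ge-1$ entrywise, then $\sum_i\langle z_i-\nu^*,f_i\rangle\le\Lambda/\eta+\eta\sum_i\langle z_i,f_i^2\rangle$.*

*(b) For any $f_i,h_i$ and $\nu_i=\mathrm{Prox}(z_i,h_i)$, we have $\sum_i\langle\nu_i-\nu^*,f_i\rangle\le\Lambda/\eta+\frac\eta K\sum_{i,k}\|f_{i,k}-h_{i,k}\|_\infty^2$.*

## 4. Lower bounds for cache synchronization

In this section $K\ge2$ is arbitrary, $\rho=5$ and $B=3K$.

**Hard curves.** Split $[0,1]$ into $n$ equal cells. Let $\varphi_i$ be the tent with slopes $\pm1$ supported on cell $i$. For $\xi\in[-1,1]^n$, the function $F_\xi(u)=u-\sum_i\xi_i\varphi_i(u)$ is non-decreasing. Set $c_\xi(\tau)=F_\xi(5\tau)$ for $\tau\le1/5$, and $c_\xi(\tau)=1$ afterwards. Every sync then observes the value $1$, and

$$J[c_\xi](r)=1-r\Big(\frac1{10}+\frac{\sum_i\xi_i}{20n^2}\Big).\tag{3}$$

Changing one $\xi_i$ by $1$ moves the curve by $1/(20n^2)$ in $L^1$ and by $1/(2n)$ in the supremum norm.

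**A one-arm game.** A prior draws an environment, which specifies the law of $\xi$ in each round, together with comparators $a_t^*\in[-1,1]$. Let $S_t$ be the mean of $\sum_i\xi_i$ in round $t$ of that environment. In each round, a player picks $a_t\in[-1,1]$ and then probes cells. A probe of cell $i$ returns coordinate $i$ of a fresh draw of $\xi$. With $N$ probes in total and a weight $\omega>0$, the player's loss is

$$\Gamma=\mathbb E\Big[N+\omega\sum_t(a_t^*-a_t)S_t\Big].$$

**Lemma 2.** *Suppose the curves produced by a prior always have noise at most $\sigma$ and drift at most $V$. Suppose also that every player has $\Gamma\ge\Gamma_0\ge0$ when $\omega=n^{-2}$. Then $\mathrm{DReg}^*\ge\Gamma_0/30$. If $a^*_t$ does not depend on $t$, then $\mathrm{Reg}^*\ge\Gamma_0/30$.*

**The burst prior.** Take $P$ epochs, each consisting of $Q$ windows of $m$ rounds, where $PQm\le T$. Draw a uniform sign $\theta$ and set $a^*_t=\theta$. In each epoch $e$, independently pick one (window, cell) pair uniformly at random and a sign $\zeta_e$ with mean $\theta/(2P^{1/3})$. Throughout that window, the chosen coordinate of $\xi$ equals $\zeta_e$. At all other times and in all other cells, $\xi$ is $0$. These environments are noiseless and have drift at most $P/n^2$.

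**Lemma 3.** *If $\omega m\le nQ/8$, every player has $\Gamma\ge\omega mP^{2/3}/4$ under the burst prior.*

The hypothesis says that finding a burst costs more than exploiting it can earn. One narrow burst yields the exponent $1/4$ below, and many wide bursts yield $1/6$.

**Theorem 4.1.** *For all $T$, $\sigma$ and $V$,*

$$\mathrm{Reg}^*\gtrsim(\sigma T)^{2/3}+\sqrt T\min\{V^{1/4},V^{1/6}\}+T^{2/5}.$$

*If $V\ge1$, then $\mathrm{DReg}^*\gtrsim V^{2/5}T^{3/5}+\sigma^{1/2}V^{1/4}T^{3/4}$.*

**Theorem 4.2.** *For every agent with uniform probes, some noiseless environment with drift at most $V$ forces $\mathrm{Reg}\gtrsim\sqrt T+V^{1/9}T^{5/9}$.*

## 5. Online learning with adaptive probes

**Repairing a monotone model.** Let $m:[0,1]\to[0,1]$ be non-decreasing. Extend it by $0$ to the left and by $1$ to the right, and define on $[0,1]$

$$M(\tau)=\sup_{u\ne\tau}\frac{m(u)-m(\tau)}{u-\tau},\qquad q_m(\tau)=\frac{\sqrt{M(\tau)}}{\int_0^1\sqrt M}.$$

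After observing $y$ at age $\tau$, we *repair* $m$ by setting $m^+(u)=\min\{m(u),y\}$ for $u<\tau$ and $m^+(u)=\max\{m(u),y\}$ for $u\ge\tau$. The result is non-decreasing. We measure a model's error by $\Phi(m,c)=\int_0^1(|m-c|-\sigma)_+$.

**Lemma 4.** *The density $q_m$ is well defined. Let $c$ be non-decreasing, let $\tau\sim q_m$, and let $y\in[0,1]$ satisfy $|y-c(\tau)|\le\sigma$. Then $\Phi(m^+,c)\le\Phi(m,c)$, and*

$$\mathbb E\Big(\frac{y-m(\tau)}{q_m(\tau)}\Big)^2\le24\sigma^2+32\,\mathbb E\big[\Phi(m,c)-\Phi(m^+,c)\big].$$

> **Algorithm 1: RepairSync.** Parameters: an integer $n<T$, $\varepsilon=n/T$, and $\eta$.
>
> In round $i\le n$, run every arm at rate $1$ and probe it at age $(i-1)/n$. Let $m_k(\tau)$ be the largest value these probes saw on arm $k$ at ages up to $\tau$. Initialize $z$ as in Lemma 1. In each later round:
>
> 1. Set $h_k=J[m_k]$ and $\nu=\mathrm{Prox}(z,h)$.
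> 2. With probability $1-\varepsilon$, play $\mathbf x(\nu)$ and set $f=h$.
> 3. Otherwise, run every arm at rate $1$, probe arm $k$ at $\tau_k\sim q_{m_k}$, and observe $y_k$. Set
> $$f_k(r)=h_k(r)+r\,\mathbb 1\{\tau_k\le1/r\}\,\frac{y_k-m_k(\tau_k)}{\varepsilon\,q_{m_k}(\tau_k)},$$
> and repair $m_k$.
> 4. Update $z\leftarrow\mathrm{Prox}(z,f)$.

**Measuring at several accuracies.** RepairSync yields $V^{1/4}\sqrt T$, which is suboptimal for large $V$. Our second algorithm also profits from the changes it detects.

Fix an integer $L\ge1$ and let $b=16^L\le T/2$. Group the rounds into blocks $0,1,\dots,N$ of length $b$, leaving fewer than $b$ rounds over. A bar denotes an average over a block, as in $\bar c_{n,k}$, $\bar J_n$ and $\bar\ell_n$. Let $D_{n,k}$ be arm $k$'s total drift within the union of blocks $n-1$ and $n$. Put

$$A=16\rho\Lambda^{3/2},\qquad\delta_l=A\,8^{-l},\qquad v_{n,k}=\Lambda^2(\sigma^2+D_{n,k}+1/b).$$

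**Lemma 5** (Level-$l$ measurement). *Fix $1\le l\le L$, a block $n\ge1$, an arm $k$, and a rate $x$ known before block $n-1$. Let $g(r)$ be the slope (1) for $\bar c_{n,k}$. In each of blocks $n-1$ and $n$, the agent can make one probe in each of $4^l$ rounds run at rate $1$ and obtain unbiased estimates $\hat g(r)$ such that, for every $r\in\mathcal G\setminus\{x\}$,*

$$e(r):=\big(|\hat g(r)-g(r)|-\delta_l\big)_+\quad\text{satisfies}\quad\mathbb E\big[(r-x)^2e(r)^2\big]\lesssim4^{-l}v_{n,k}.$$

*The same rounds can be used for all arms.*

**Thresholding and betting.** Given $z\in\mathcal N$ and $\mathbf x=\mathbf x(z)$, measure each arm $k$ at level $l$ around $x_k$. Index the slopes by $i=(k,r)$ with $r\ne x_k$, and give them weights $\pi_i=z_k(r)(r-x_k)^2/K$. These weights sum to at most $\rho^2$.

Let $\chi(u)=\operatorname{sign}(u)\min\{1,(|u|-2)_+\}$. By continuity, there is a $\lambda$ for which the numbers $\theta_i=\chi((\hat g_i-\lambda)/\delta_l)$ satisfy $\sum_i\pi_i\theta_i=0$. Take the smallest such $\lambda$. Define the active set, the thresholded estimate and the *bet* $\mathbf x'$ by

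$$\mathcal A=\{i:|\hat g_i-\lambda|\ge3\delta_l\},\qquad \tilde g_i=\begin{cases}\hat g_i&i\in\mathcal A,\\ \lambda&i\notin\mathcal A,\end{cases}\qquad x_k'=x_k-\frac1{2\rho}\sum_rz_k(r)\theta_{k,r}(r-x_k)^2.$$

**Lemma 6.** *We have $|\tilde g_i-g_i|\le4\delta_l+e_i$. Moreover, $\mathbf x'\in\mathcal K$ and*

$$\bar J_n(\mathbf x')\le\langle z,\bar\ell_n\rangle-\frac{\delta_l}{4\rho}\pi(\mathcal A)+\frac1{4\rho\delta_l}\sum_i\pi_ie_i^2.$$

Superscripts will indicate the level. The two extreme levels are special:

- Level $0$ uses no probes. It has $\tilde g^0=e^0=0$, $\lambda^0=0$ and $\mathcal A^0=\emptyset$.
- Level $L$ is not thresholded. It has $\tilde g^L=\hat g^L$, $\lambda^L=0$, all indices active, and bet $\mathbf x'=\mathbf x$.

The first claim of Lemma 6 holds at both.

> **Algorithm 2: LadderSync.** Parameters: $L$ and $p\in(0,1]$. Set
> $$p_l=p4^{-l},\quad\eta=\frac{p^2}{2^{24}\rho A},\quad m_{n,l}=\min\{2^l,N-n\},\quad w_n=1+\sum_{l=1}^Lp_lm_{n,l}\le2.$$
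> Initialize $z$ as in Lemma 1. Play any point of $\mathcal K$ in block $0$ and in the leftover rounds. Cover blocks $1,\dots,N$ by consecutive *stages*. A stage starting at block $n$ runs as follows.
>
> 1. Draw level $l\in\{1,\dots,L\}$ with probability $p_l$, and level $0$ otherwise.
> 2. Play $\mathbf x(z)$ in block $n$. If $l=0$, set $f=0$ and end the stage.
> 3. Otherwise, measure block $n$ at levels $l$ and $l-1$. Probing rounds override the planned rates.
> 4. Let $\kappa$ be $\lambda^l-\lambda^{l-1}$ clipped to $[-8\delta_{l-1},8\delta_{l-1}]$, and let $d=\tilde g^l-\tilde g^{l-1}-\kappa$.
> 5. Let $f$ be $f_k^\circ(r)=(w_n/p_l)(r-x_k)d_{k,r}$ clipped to $[-1/\eta,1/\eta]$, with $f_k^\circ(x_k)=0$. Update $z\leftarrow\mathrm{Prox}(z,f)$.
> 6. Play the level-$l$ bet for the next $m_{n,l}$ blocks.

A stage's level is drawn one block early, so that its measurements can begin in block $n-1$. Its iterate $z$ is already known then, because that block is block $0$, a level-$0$ stage or a betting block. For the same reason, block $n-1$ contains no probes from another stage. A probing round thus has at most two probes per arm and uses bandwidth at most $3K\le B$.

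## 6. Regret analysis

**Theorem 6.1.** *With suitable parameters, RepairSync has*

$$\mathrm{Reg}\lesssim\sqrt\Lambda\,\big((\sigma T)^{2/3}+V^{1/4}\sqrt T+T^{2/5}\big).$$

*For $V\ge1$, a version that periodically resets $z$, but keeps its models, has*

$$\mathrm{DReg}\lesssim\sqrt\Lambda\,\big(V^{2/5}T^{3/5}+\sigma^{1/2}V^{1/4}T^{3/4}\big).$$

**Theorem 6.2.** *For $V\ge1$ and suitable parameters, LadderSync has $\mathrm{Reg}\lesssim\Lambda^3\big((\sigma T)^{2/3}+V^{1/6}\sqrt T\big)$.*

Combining these with Section 4 gives the main result.

**Corollary 1.** *For $\rho=5$ and $B=3K$, uniformly over $K\ge2$, $\sigma\in[0,1]$ and $V\in[0,T]$,*

$$\mathrm{Reg}^*=\tilde\Theta\Big((\sigma T)^{2/3}+\sqrt T\min\{V^{1/4},V^{1/6}\}+T^{2/5}\Big).$$

*If $V\ge1$, then $\mathrm{DReg}^*=\tilde\Theta\big(V^{2/5}T^{3/5}+\sigma^{1/2}V^{1/4}T^{3/4}\big)$. Here $\tilde\Theta$ hides only constants and powers of $\log T$. The upper bounds hold for every fixed $\rho$ and all $3K\le B<\rho K$.*

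*Proof.* Theorem 4.1 gives the lower bounds. For $\mathrm{Reg}^*$, apply Theorem 6.1 when $V\le1$ and Theorem 6.2 otherwise. For $\mathrm{DReg}^*$, apply Theorem 6.1. ∎

## 7. Related work

*Learning refresh schedules.* The best published guarantee we know for this model is the $O(T^{2/3})$ bound of Kolobov et al. (2020), and we know of no published lower bound. Upadhyay et al. (2020) obtain $O(\sqrt T)$ for Poisson page changes, a parametric problem. Tripathi and Modiano (2021) allow time-varying age costs, with feedback that reveals at least the cost incurred.

*Integrating monotone functions.* Novak (1992) showed that $n$ adaptive random queries integrate one fixed monotone function with optimal error $n^{-3/2}$, compared with $n^{-1}$ for non-adaptive queries. See also Gaillard et al. (2023). Our stationary terms $T^{2/5}$ and $\sqrt T$ are the regret counterparts of these rates, and Lemma 5 adapts the idea of refining first and sampling second. Bumps with random signs go back to Bakhvalov (1959). Gokhale et al. (2026) track integrals of slowly varying functions by evaluating consecutive integrands at a common point. Lemma 4 instead exploits monotonicity, through the classical Hardy–Littlewood weak-type inequality. We have not seen its sampling rule elsewhere.

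*Costly observations.* Our noise term is the analogue of the bound of Mitra and Gopalan (2019) for revealing-action games, which is the cube root of $T$ times the quadratic variation. Its lower bound follows the argument for label-efficient prediction (Cesa-Bianchi et al., 2005). Quadratic variation does not capture drift, since one change can make it linear in $T$.

*Negative regret.* Bubeck et al. (2019) gain by favoring recently observed arms. Russo et al. (2024) cancel the variance of exponential weights against gains from best-action queries, and their lower bound also uses rare informative rounds. LadderSync and Lemma 3 build on these ideas. The added difficulty is that a probe reveals neither the best action nor the loss of any action. Our randomized telescoping over levels follows Rhee and Glynn (2015). Variation budgets and restarts follow Besbes et al. (2015).

## 8. Conclusion

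We determined the minimax regret of synchronization bandits as a function of horizon, noise and drift, up to logarithmic factors. MirrorSync's exponent is optimal under constant noise or linear drift. When both are polynomially smaller it can be improved, and in the noiseless case the optimal rate is out of reach for uniform probes. Our algorithms need $\sigma$ and $V$ as inputs and keep the free resets of the original analysis. Their constants grow polynomially in $r_{max}/r_{min}$, whereas MirrorSync's bound is logarithmic in $1/r_{min}$. We leave the optimal dependence on this ratio open.

# APPENDIX

## A. Proofs

### Proof of Lemma 1

For $z^+=\mathrm{Prox}(z,f)$ and $u\in\mathcal N$, first-order optimality gives

$$\eta\langle z^+-u,f\rangle\le D(u,z)-D(u,z^+)-D(z^+,z).$$

Apply this with $(f,u)=(f_i,\nu^*)$ and with $(f,u)=(h_i,z_{i+1})$. Adding and dropping $-D(\nu_i,z_i)$ yields

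$$\eta\langle\nu_i-\nu^*,f_i\rangle\le D(\nu^*,z_i)-D(\nu^*,z_{i+1})+\big[\eta\langle\nu_i-z_{i+1},f_i-h_i\rangle-D(z_{i+1},\nu_i)\big].$$

For (b), Pinsker's inequality on each arm bounds the bracket by $\frac{\eta^2}{2K}\sum_k\|f_{i,k}-h_{i,k}\|_\infty^2$. For (a), take $h_i=0$, so that $\nu_i=z_i$. Convex duality bounds the bracket by $\langle z_i,e^{-\eta f_i}-1+\eta f_i\rangle\le\eta^2\langle z_i,f_i^2\rangle$.

Now sum over $i$. By optimality of $z_1$, the divergence $D(\nu^*,z_1)$ is at most the difference of the two average entropies, which is at most $\Lambda$. ∎

### Proof of Lemma 2

Form $\lfloor K/2\rfloor$ pairs of arms, each with one *test arm*. Give the test arms independent draws from the prior, and give all other arms $\xi=0$. The comparator assigns rate $3+2a_{t,k}^*$ to test arm $k$, rate $3-2a_{t,k}^*$ to its partner, and rate $3$ to an unpaired arm. It lies in $\mathcal K$.

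Write $r_k^t=3+2a_{t,k}$. By (3), the prior average of $10K$ times the regret is at least

$$\mathbb E\sum_t(B-\|\mathbf r^t\|_1)+\sum_{\text{test }k}n^{-2}\,\mathbb E\sum_t(a_{t,k}^*-a_{t,k})S_{t,k}.$$

By Assumption 2, the first term is at least the expected number of probes.

Fix a test arm. The other arms are independent of it and can be treated as the player's private randomness. Its syncs reveal nothing, and each probe reveals at most one coordinate of $\xi$. Several probes may share one path. In all our priors, either $\xi$ is deterministic given the environment or $n=1$, so a player with fresh draws can simulate these probes at no extra cost. (We use the lemma only for such priors.) Each test arm therefore contributes at least $\Gamma_0$, and $\lfloor K/2\rfloor\ge K/3$. ∎

### A testing inequality

Let $\theta$ be a uniform sign and $0<\beta\le1/2$. Suppose a randomized procedure reads independent signs of mean $\beta\theta$, stops after $H$ of them, and outputs $X\in[-1,1]$.

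One sign contributes KL divergence $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ in either direction. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $\beta\sqrt{2\mathbb EH}$. Hence $\mathbb E[\theta X]\le\beta\sqrt{2\mathbb EH}$. Considering whether $\mathbb EH\ge1/(8\beta^2)$ gives, for all $u,v>0$,

$$u\,\mathbb EH+v\,(1-\mathbb E[\theta X])\ge\min\Big\{\frac u{8\beta^2},\frac v2\Big\}.\tag{4}$$

### Proof of Lemma 3

Let $M=nQ$ be the number of (window, cell) pairs in an epoch. Put $G=\omega m\le M/8$ and $\beta=1/(2P^{1/3})$. Let $I_e$ indicate that burst $e$ is probed, and let $H=\sum_eI_e$.

Condition on the player's randomness and on the history before epoch $e$. The *blank run* is the player's behavior in that epoch if all its probes return $0$. The real run agrees with it until the burst is found. Suppose the blank run probes $j$ distinct pairs. Then the burst is found with probability $j/M$, and the real run makes at least $\sum_{i=0}^{j-1}(1-i/M)\ge j/2$ probes in expectation. Therefore

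$$\mathbb EN\ge\tfrac M2\,\mathbb EH\ge4G\,\mathbb EH.$$

Let $X_e$ be the blank run's average action over the burst's window. The real average equals $X_e$ unless $I_e=1$. Given $\theta$, the sign $\zeta_e$ is independent of $X_e$. So epoch $e$ contributes to $\mathbb E\,\omega\sum_t(a_t^*-a_t)S_t$ at least

$$G\,\mathbb E[(\theta-X_e)\zeta_e]-2G\,\mathbb EI_e=G\beta(1-\mathbb E[\theta X_e])-2G\,\mathbb EI_e.$$

With $X=\frac1P\sum_eX_e$, this gives $\Gamma\ge2G\,\mathbb EH+GP\beta(1-\mathbb E[\theta X])$.

Whether a burst is found is determined before its sign is read. Moreover, $X$ depends only on the signs found, the burst locations and the player's randomness. Treating the locations as private randomness, we apply (4) and obtain $\Gamma\ge GP^{2/3}/4$. ∎

### Proof of Theorem 4.1

By Lemma 2, it suffices to give a prior for each term separately.

**Integration.** Let $n=\lceil T^{2/5}\rceil$, and let $\xi$ consist of independent uniform signs, fixed for all rounds. Put $S=\sum_i\xi_i$ and $a^*=\operatorname{sign}S$. Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$.

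The conditional mean of $S$ is the sum of the distinct coordinates seen so far. This is a martingale with second moment at most $\mathbb EN$, so $\mathbb E[a_tS]\le\sqrt{\mathbb EN}$. Also $|S|-a_tS\ge0$. Hence

$$\Gamma\ge\mathbb EN+Tn^{-2}\big(\sqrt{n/3}-\sqrt{\mathbb EN}\big)_+\gtrsim\min\{n,Tn^{-3/2}\}\gtrsim T^{2/5}.$$

This also proves the whole theorem for bounded $T$, so assume from now on that $T\ge2^{15}$.

**Noise.** We may assume $\sigma T\ge1$. Let $n=1$, $\beta=(\sigma T)^{-1/3}/2$ and $a^*=\theta$, a uniform sign. Let each draw of $\xi$ be $\sigma$ times a sign of mean $\beta\theta$. The noise is at most $\sigma$, there is no drift, and $S_t=\sigma\beta\theta$. Applying (4) to the average action gives $\Gamma\ge(\sigma T)^{2/3}/4$.

**Drift.** Given $P$ and $n$ with $8Pn^3\le T$, let $q=\lfloor\sqrt{T/(8Pn^3)}\rfloor$. Use the burst prior with $Q=8q$ and $m=n^3q$. Then $\omega m=nq=nQ/8$, and Lemma 3 gives

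$$\Gamma\ge nqP^{2/3}/4\gtrsim P^{1/6}\sqrt{T/n}.$$

- If $V\ge1$, take $n=1$ and $P=\lfloor\min\{V,T/8\}\rfloor$. This gives $V^{1/6}\sqrt T$.
- If $T^{-2/5}\le V<1$, take $P=1$ and $n=\lceil V^{-1/2}\rceil$. Then $8n^3\le64T^{3/5}\le T$, and we get $V^{1/4}\sqrt T$.
- If $V<T^{-2/5}$, the integration term dominates.

In the first two cases the drift is at most $P/n^2\le V$.

**Dynamic regret.** Concatenate independent copies of a prior, each with its own comparator. Their lower bounds add, because earlier copies give the player only independent side information. In leftover rounds, set $\xi=0$.

First use the burst prior with $P=1$, $Q=8$, $m=n^3$ and $n=\lceil(T/V)^{1/5}\rceil$. Each copy lasts $8n^3\le T$ rounds and has $\Gamma\ge n/4$. The total drift is at most $T/(8n^5)\le V$, and the total loss is $\gtrsim T/n^2\gtrsim V^{2/5}T^{3/5}$.

If $\sigma<\sqrt{V/T}$, this dominates the other term. Otherwise, use the noise prior with horizon $T'=\lceil\sigma^{1/2}(T/V)^{3/4}\rceil$, which satisfies $1/\sigma\le T'\le T$. At the end of a copy, the mean of $\xi$ changes by at most $\sigma^{2/3}T'^{-1/3}$. The total drift is thus at most $T\sigma^{2/3}T'^{-4/3}\le V$. The total loss is $\gtrsim(T/T')(\sigma T')^{2/3}\gtrsim\sigma^{1/2}V^{1/4}T^{3/4}$. ∎

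### Proof of Theorem 4.2

Take $n=1$ and $\gamma\in(0,1]$. Compress the graph of $F_\xi$ onto the ages $[(1-\gamma)/5,1/5]$, with cost $0$ before this interval and $1$ after it. Then

$$J[c](r)=1-r\Big(\frac{2-\gamma}{10}+\frac{\gamma\xi}{20}\Big),$$

and a unit change of $\xi$ has $L^1$ size $\gamma/20$.

A uniform probe lands in this interval with probability at most $\gamma$, and otherwise it reveals nothing. So the number $N'$ of probes that land there satisfies $\mathbb EN'\le\gamma\mathbb EN$. Since $2-\gamma\ge1$, the proof of Lemma 2 bounds $30$ times the worst-case regret from below by the infimum over players of

$$\frac1\gamma\,\mathbb E\Big[N'+\gamma^2\sum_t(a^*-a_t)S_t\Big],$$

provided this infimum is non-negative. This expression is $\Gamma/\gamma$ for the one-arm game with $\omega=\gamma^2$.

First let $\xi=a^*=\theta$ in all rounds, with $\gamma=T^{-1/2}$. The player knows nothing about $\theta$ until a probe lands, so $\mathbb E[\theta a_t]\le\min\{1,\mathbb EN'\}$. Thus $\Gamma\ge1$, and the regret is $\gtrsim\sqrt T$. This suffices if $V<T^{-1/2}$ or $T<8$.

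Otherwise, use the burst prior with

$$P=\lfloor\min\{V^{2/3}T^{1/3},T/8\}\rfloor,\qquad Q=8,\qquad m=\lfloor T/(8P)\rfloor,\qquad\gamma=m^{-1/2}.$$

Its drift is at most $P\gamma/10\le P^{3/2}/\sqrt T\le V$. Since $\omega m=1=nQ/8$, Lemma 3 gives

$$\Gamma/\gamma\ge\sqrt m\,P^{2/3}/4\gtrsim\sqrt T\,P^{1/6}\gtrsim V^{1/9}T^{5/9}.\qquad∎$$

### Proof of Lemma 4

Letting $u$ approach $0$ and $1$ from outside shows that $M(\tau)\ge\max\{m(\tau)/\tau,(1-m(\tau))/(1-\tau)\}\ge1$ on $(0,1)$.

If $M(\tau)>s$, then $\tau$ lies in an open interval $I$ whose Stieltjes mass $dm(I)$ exceeds $s|I|$. Any compact set of such points is covered by finitely many of these intervals, with no point covered more than twice. Since $dm$ has total mass $1$, we get $|\{M>s\}|\le2/s$. Therefore

$$Z:=\int_0^1\sqrt M\le\int_0^\infty\min\{1,2/s^2\}\,ds=2\sqrt2,$$

and $q_m\ge1/3$ is a density.

The integrand of $\Phi$ is the distance from $m(u)$ to $[c(u)-\sigma,c(u)+\sigma]$. For $u\ge\tau$ we have $y\le c(u)+\sigma$, so raising $m(u)$ to $y$ cannot increase this distance. The case $u<\tau$ is symmetric. Thus $\Phi$ does not increase.

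Let $a=(|y-m(\tau)|-2\sigma)_+$. Suppose $a>0$ and $y>m(\tau)$; the opposite sign is symmetric. For $\tau<u<\tau+a/M(\tau)$,

$$m(u)\le m(\tau)+M(\tau)(u-\tau)<y-2\sigma.$$

In particular $m(u)<1$, so $u\le1$. Since $y-2\sigma\le c(u)-\sigma$, the repair reduces the distance at $u$ by at least $y-2\sigma-m(u)\ge a-M(\tau)(u-\tau)$. Integrating over $u$ gives

$$\Phi(m,c)-\Phi(m^+,c)\ge\frac{a^2}{2M(\tau)}=\frac{a^2}{2Z^2q_m(\tau)^2}\ge\frac{a^2}{16\,q_m(\tau)^2}.$$

The claim follows from $(y-m(\tau))^2\le8\sigma^2+2a^2$ and $\mathbb E\,q_m(\tau)^{-2}=\int_0^1 1/q_m\le3$. ∎

### Proof of Theorem 6.1

**Initial error.** Let $V_k$ be arm $k$'s total drift. Let $c^-$ and $c^+$ be the pointwise minimum and maximum of its curves in rounds $1,\dots,n+1$. Both are non-decreasing, and $\|c^+-c^-\|_1\le V_k$. For $\tau\in[(i-1)/n,i/n)$, the initial model satisfies

$$c^-((i-1)/n)-\sigma\le m_k(\tau)\le c^+(\tau)+\sigma.$$

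So the integrand of $\Phi(m_k,c_{n+1,k})$ is at most $c^+(\tau)-c^-((i-1)/n)$. It follows that $\Phi(m_k,c_{n+1,k})\le V_k+1/n$.

**Variance.** Later drift increases $\Phi$ by at most $V_k$ in total. All repairs together therefore decrease it by at most $2V_k+1/n$. The expected number of later probing rounds is at most $n$, so Lemma 4 gives

$$\mathbb E\,\frac1K\sum_{t>n}\sum_k\|f_{t,k}-h_{t,k}\|_\infty^2\lesssim W:=\frac{T^2}{n^2}\Big(\sigma^2n+V+\frac1n\Big).$$

**Regret.** The tuple $\nu_t$ is determined by the past, and $f_t$ is conditionally unbiased for $\ell_t$. The initial and probing rounds cost at most $2n$ in expectation. Lemma 1(b) with $\eta=\sqrt{\Lambda/W}$ gives $\mathrm{Reg}\lesssim n+\sqrt{\Lambda W}$. Take

$$n=\lceil(\sigma T)^{2/3}+V^{1/4}\sqrt T+T^{2/5}\rceil.$$

Then $W\le3n^2$, which proves the first claim. If $n\ge T$, here or below, the claim is trivial.

**Dynamic regret.** Reset $z$ every $H\le T$ rounds. In each period, compete with the minimizer for its first round. By (2), these comparators lose at most $2\rho HV$ in total against the per-round minimizers. With $\eta=\sqrt{\Lambda T/(HW)}$, summing Lemma 1(b) over periods gives

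$$\mathrm{DReg}\lesssim n+HV+\sqrt{\Lambda WT/H}.$$

Take $n=\lceil V^{2/5}T^{3/5}+\sigma^{1/2}V^{1/4}T^{3/4}\rceil\ge V$ and $H=\lfloor n/V\rfloor$. Then $HV\le n$. Since $V\ge1$,

$$\frac{WT}H\lesssim\frac{\sigma^2VT^3}{n^2}+\frac{V^2T^3}{n^3}\le2n^2.\qquad∎$$

### Proof of Lemma 5

**First pass.** Let $j=4^l$. Let $\mu$ be the probability density on $[0,1]$ proportional to $(|\tau-1/x|+1/T)^{-1}$. Its normalizing constant is at most $2\Lambda$, so

$$1/\mu(\tau)\le2\Lambda(|\tau-1/x|+1/T)\le4\Lambda.\tag{5}$$

Split $[0,1]$ into $j$ cells of equal $\mu$-mass. In the first $j$ rounds of block $n-1$, probe their left endpoints in order. Let $Y_i$ be the largest of the first $i$ observations, and put $Y_{j+1}=1$. On cell $i$, define $Y(\tau)=Y_i$ and $\Delta(\tau)=Y_{i+1}-Y_i+1/j$. Then $\int\Delta\mu\le2/j$, so the density $q\propto\Delta\mu$ satisfies

$$q\ge j\Delta\mu/2\ge\mu/2.\tag{6}$$

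**Second pass.** Split block $n$ into $j$ equal parts and independently pick one round uniformly from each. In these rounds, probe at independent ages $\tau_s\sim q$ and observe $y_s$. With $\psi(\tau)=r\mathbb 1\{\tau\le1/r\}-x\mathbb 1\{\tau\le1/x\}$, define $\hat g(r)$ by

$$(r-x)\hat g(r)=\int\psi Y+\frac1j\sum_{s=1}^j\frac{\psi(\tau_s)(y_s-Y(\tau_s))}{q(\tau_s)}.$$

Condition on the first pass. The summands are independent, and the right side has mean $\int\psi\bar c_{n,k}=(r-x)g(r)$.

Write $y_s-Y(\tau_s)=a_s+a_s'$, where $a_s$ is the left side clipped to $[0,\Delta(\tau_s)]$. This splits $(r-x)(\hat g(r)-g(r))$ into two centered averages $X+X'$. Hence

$$(r-x)^2e(r)^2\le2X'^2+2\big(|X|-\delta_l|r-x|\big)_+^2.$$

**Bounding $X'$.** Let $c^-$ and $c^+$ be the pointwise minimum and maximum of the arm's curves over the two blocks. Monotonicity gives $Y\le c^++\sigma$ and $Y+\Delta\ge c^--\sigma$. Thus $|a_s'|\le2\sigma+(c^+-c^-)(\tau_s)$. We also have $\int(c^+-c^-)^2\le D_{n,k}$ and $|\psi|\le\rho$, and (5) and (6) give $1/q\le8\Lambda$. Therefore

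$$\mathbb EX'^2\lesssim\Lambda(\sigma^2+D_{n,k})/j.$$

**Bounding $X$.** Below both $1/r$ and $1/x$, we have $|\psi|=|r-x|$. Between them, $|\psi|\le\rho$ and $|\tau-1/x|\le|r-x|$. Above both, $\psi=0$. By (5) and (6),

$$\Big|\frac{\psi(\tau_s)a_s}{q(\tau_s)}\Big|\le\frac{4\rho\Lambda}j\Big(|r-x|+\frac1T\Big).$$

If $|r-x|\le1/T$, this gives $|X|\lesssim\Lambda/(jT)$. Otherwise $|X|\lesssim\Lambda/j$, and Hoeffding's inequality gives

$$\Pr(|X|>\delta_l|r-x|)\le2\exp\Big(-\frac{j^3\delta_l^2}{128\rho^2\Lambda^2}\Big)=2e^{-2\Lambda}\le\frac2{T^2}.$$

In both cases, $\mathbb E(|X|-\delta_l|r-x|)_+^2\lesssim\Lambda^2/(jT)^2\le\Lambda^2/(jb)$. ∎

### Proof of Lemma 6

The first claim follows from $|\tilde g_i-\hat g_i|\le3\delta_l$ and $|\hat g_i-g_i|\le\delta_l+e_i$.

For arm $k$, consider the distribution that puts mass

$$\tfrac12z_k(r)\big(1-\theta_{k,r}(r-x_k)/\rho\big)\in[0,z_k(r)]$$

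on each $r\ne x_k$, and the remaining mass on $x_k$. Its mean is $x_k'$, so $x_k'\in[1,\rho]$. Since $\sum_i\pi_i\theta_i=0$, we have $\|\mathbf x'\|_1=B$. Jensen's inequality, applied to these distributions and then to $z$, gives

$$\bar J_n(\mathbf x')\le\tfrac12\bar J_n(\mathbf x)+\tfrac12\langle z,\bar\ell_n\rangle-\frac1{2\rho}\sum_i\pi_i\theta_ig_i\le\langle z,\bar\ell_n\rangle-\frac1{2\rho}\sum_i\pi_i\theta_i(g_i-\lambda).$$

If $\theta_i\ne0$, it has the sign of $\hat g_i-\lambda$, and $|\hat g_i-\lambda|\ge2\delta_l$. Hence

$$\theta_i(g_i-\lambda)\ge|\theta_i|(\delta_l-e_i)\ge\frac{|\theta_i|\delta_l}2-\frac{e_i^2}{2\delta_l}.$$

The claim follows because $|\theta_i|=1$ on $\mathcal A$. ∎

### Proof of Theorem 6.2

Fix the rounded comparator $\nu^*$. Block $0$, the leftover rounds and rounding cost at most $2b+\rho$. A stage of level $l\ge1$ overrides at most $3\cdot4^l$ rounds, so overrides cost at most $3pLT/b$ in expectation. It remains to analyze the planned rates.

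Consider one stage, and let $\mathbb E'$ condition on the levels and measurements of all earlier stages. This fixes its first block $n$ and its iterate $z$. Its own level, probe randomness and observed paths are fresh. A level-$l$ measurement has the same law whether it is made in a stage of level $l$ or $l+1$. Put

$$\alpha_l=\mathbb E'\pi(\mathcal A^l)\le\rho^2,\qquad v_n=\frac1K\sum_kv_{n,k},\qquad G=\langle z-\nu^*,\bar\ell_n\rangle.$$

Below, $C$ denotes constants that depend only on $\rho$.

**Step 1: the regret of a stage.** Let $V_{n,l}$ be the arm-averaged drift within blocks $n,\dots,n+m_{n,l}$. Block $n$ has regret at most $bG$. By (2), the average regret in a betting block exceeds $\bar J_n(\mathbf x')-\langle\nu^*,\bar\ell_n\rangle$ by at most $2\rho V_{n,l}$.

Apply Lemmas 5 and 6 for $l<L$, and Jensen's inequality for $l=L$. Since $p_l2^l4^{-l}/\delta_l=p/A\le p$, we obtain

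$$\frac{\mathbb E'[\text{stage regret}]}b\le w_nG-\sum_{l<L}\frac{p_lm_{n,l}\delta_l}{4\rho}\alpha_l+CpLv_n+C\sum_lp2^{-l}V_{n,l}.\tag{7}$$

**Step 2: the size of the increments.** In a stage of level $l\ge1$, put $\bar e=e^l+e^{l-1}$. Lemma 6 gives $|\tilde g_i^l-\tilde g_i^{l-1}|\le8\delta_{l-1}+\bar e_i$. Outside $\mathcal A^l\cup\mathcal A^{l-1}$, this difference equals $\lambda^l-\lambda^{l-1}$, so subtracting $\kappa$ leaves at most $\bar e_i$ in absolute value. Using $\delta_{l-1}=8\delta_l$, we get

$$|d_i|\le128\,\delta_l\,\mathbb 1\{i\in\mathcal A^l\cup\mathcal A^{l-1}\}+\bar e_i.\tag{8}$$

**Step 3: bias.** Set $f^\circ=0$ at level $0$. The expectations telescope over the levels, and $\tilde g^L$ is unbiased. Thus

$$\mathbb E'f_k^\circ(r)=w_n(r-x_k)(g_{k,r}-\bar\kappa)$$

for a number $\bar\kappa$ that depends on neither $k$ nor $r$. The means of $z$ and of $\nu^*$ both sum to $B$, so $\bar\kappa$ cancels and $\mathbb E'\langle z-\nu^*,f^\circ\rangle=w_nG$.

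Let $u=2|r-x_k|\bar e_{k,r}/p_l$, with $u=0$ at level $0$. By (8) and the choice of $\eta$, we have $|f_k^\circ(r)|\le1/(2\eta)+u$. Clipping therefore changes this entry by at most $(u-1/(2\eta))_+\le\eta u^2/2$. Lemma 5 gives $\mathbb E'u^2\lesssim Lv_{n,k}/p$ for every $r$. Since $\eta\le p^2$,

$$w_nG\le\mathbb E'\langle z-\nu^*,f\rangle+CpLv_n.\tag{9}$$

**Step 4: variance.** By (8), Lemma 5 and $w_n\le2$,

$$\mathbb E'\langle z,f^2\rangle\le\sum_{l=1}^L\frac8{p_l}\Big(2^{14}\delta_l^2(\alpha_l+\alpha_{l-1})+C4^{-l}v_n\Big).$$

We have $\delta_l^2/p_l=A^216^{-l}/p$, $\alpha_0=0$ and $17\cdot2^{17}\le2^{22}$. Hence

$$\eta\,\mathbb E'\langle z,f^2\rangle\le\frac{pA}{4\rho}\sum_{l=1}^L16^{-l}\alpha_l+CpLv_n.\tag{10}$$

**Step 5: cancellation.** Sum (7) over the stages, and apply (9), Lemma 1(a) and (10). The tower rule applies because there are at most $N$ stages and the existence of each is determined by the earlier ones.

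If $l<L$ and $n\le N-2^l$, then $p_lm_{n,l}\delta_l=pA16^{-l}$. In that case the betting gain in (7) exactly cancels the $\alpha_l$ term in (10). Each block starts at most one stage, so the uncancelled $\alpha_l$ terms total at most

$$CpA\Big(N16^{-L}+\sum_l2^l16^{-l}\Big)\lesssim pA\,(T/b^2+1).$$

The other terms are controlled by

$$\sum_nv_n\lesssim\Lambda^2(\sigma^2T/b+V+T/b^2),\qquad\sum_nV_{n,l}\le(2^l+1)V,\qquad\Lambda/\eta\lesssim\Lambda^{5/2}/p^2.$$

Multiplying by $b$, adding the costs set aside at the start, and using $L\lesssim\Lambda$, we get

$$\mathrm{Reg}\lesssim\Lambda^3\Big[\frac b{p^2}+p\Big(\sigma^2T+bV+\frac Tb\Big)\Big].$$

**Step 6: parameters.** Let $b_*=\min\{\sqrt{T/V},\sigma^{-2}\}\in[1,\sqrt T]$. Take $b$ to be the least power of $16$ exceeding $b_*$, and take $p=(b_*^2/T)^{1/3}\le1$. If $b>T/2$, then $T<1024$ and the theorem is trivial. Otherwise $\sigma^2T+bV+T/b\lesssim T/b_*$, and so

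$$\mathrm{Reg}\lesssim\Lambda^3T^{2/3}b_*^{-1/3}=\Lambda^3\max\{V^{1/6}\sqrt T,(\sigma T)^{2/3}\}.\qquad∎$$
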